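# A Short Proof of the Existence Theorem for Supervisors under Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wakaiki, Tabuada, and Hespanha showed that a nonempty prefix-closed language can be enforced against an unknown member of a set of sensor attacks if and only if it is controllable and observable under those attacks. We give a short, self-contained proof. Substituting the desired language into the recursions that define the closed loop shows that the successful supervisors are exactly the maps lying between two explicit bounds. Controllability and observability say that the lower bound is contained in the upper one. The attacks are arbitrary, except that there is at least one and each always has some string to deliver. These conventions are implicit in the original statement, which fails without them. We also give short proofs of the same authors' two theorems on attacks that insert and delete output symbols.

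## 1 Introduction

A *discrete-event system* (DES) generates strings of events. A *supervisor* watches the system's outputs and disables some events, so that exactly the strings of a desired language $K$ remain possible. When the outputs are trustworthy, this can be done if and only if $K$ is controllable and observable [2, 3].

Wakaiki, Tabuada, and Hespanha [1] extended this result to outputs rewritten by one of several adversaries, whose identity the supervisor does not know. Each adversary determines two closed-loop languages, a maximal one and a minimal one, and all of these languages must equal $K$. Their proof establishes an auxiliary form of observability and then derives the necessity of each condition separately. For sufficiency, it verifies a particular supervisor by an induction with two inclusions, each split according to whether the last event is controllable.

The proof given here (Section 4) finds all the solutions at once. For a received string $y$, let $E(y)$ and $D(y)$ be the sets of events that must be enabled and disabled, respectively, after some string of $K$ that could have produced $y$. A single substitution shows that $f$ is a solution if and only if
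$$\Sigma_{uc}\cup E(y)\subset f(y)\subset\Sigma\setminus D(y)\quad\text{for all }y,$$
where $\Sigma$ is the set of events and $\Sigma_{uc}$ the set of uncontrollable ones. Such an $f$ exists exactly when $D(y)$ always misses $\Sigma_{uc}$, which is controllability, and always misses $E(y)$, which is observability.

Necessity, sufficiency, and the formula for the supervisor thus come from one equivalence. The auxiliary form of observability is not needed, and induction enters only through the fact that a recursive definition defines a single language.

Section 5 treats the other two theorems of [1], on output-symbol attacks. The observability test follows from an explicit formula for an ambiguous output. The supervisor construction follows from the equivalence above and a comparison of one row and one column of an array.

Set-valued observations have also been studied through Mealy automata [4, 5]. More recently, Lin, Wang, Chen, and Yin [6] characterized when both closed-loop languages can equal $K$ under transition-based sensor attacks combined with actuator attacks. Our argument yields that characterization as well (Remark 3).

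The ingredients of the proof have precedents. The closest is the work of Ritsuka and Rudie [7], who *formulate* control with single-valued observations as making the correct decision on each event after each string of $K$. They relate this to the observation problems of Tripakis [8] and note that [2] can be read in the same way. The sets $E$ and $D$ are modeled on those used in supervisor reduction by Su and Wonham [9]. Identifying a language by its one-step behavior is standard, and underlies the coinductive approach of [10]. What we add is that, under attacks, the two equalities required in [1] together collapse to such an event-by-event condition, from which the theorem can be read off. None of the cited results is used in the proofs.

## 2 Background on supervisory control

Let $\Sigma$ be a finite set of events, partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_{uc}$. We write $\Sigma^*$ for the set of finite strings and $\epsilon$ for the empty string. The symbol $\subset$ allows equality.

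Throughout, $L\subset\Sigma^*$ is the language of the system, and the desired language $K\subset L$ is nonempty and prefix closed. Thus $\epsilon\in K$, and $w\sigma\in K$ implies $w\in K$. Neither language needs to be regular. The language $K$ is *controllable* if there are no $w\in K$ and $\sigma\in\Sigma_{uc}$ with $w\sigma\in L\setminus K$.

An *observation map* $P:\Sigma\to\Delta\cup\{\epsilon\}$ assigns to each event an output symbol in $\Delta$ or the empty string. It acts on strings letter by letter.

## 3 Supervised systems under attacks

We use the model of [1]. An *attack* is a map $A:\Delta^*\to2^{\Delta^*}$. After the system generates $w$, the supervisor may receive any string in $AP(w):=A(P(w))$. We fix a set $\mathcal A$ of attacks, possibly infinite, with the conventions
$$\mathcal A\neq\emptyset,\qquad AP(w)\neq\emptyset\quad\text{for all }A\in\mathcal A,\ w\in K.\tag{1}$$
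An attack that erases everything is allowed, since it delivers $\epsilon$. Remark 2 settles the degenerate cases in which (1) fails.

A *supervisor* is a map $f:Y\to2^\Sigma$, where $Y:=\bigcup_{A\in\mathcal A}AP(L)$ and $f(y)$ is the set of events enabled on receiving $y$. It is *valid* if $\Sigma_{uc}\subset f(y)$ for all $y\in Y$. Its *maximal* and *minimal languages* under $A$ both contain $\epsilon$ and are defined on longer strings by
$$w\sigma\in L^{\max}_{f,A}\iff w\in L^{\max}_{f,A},\ \ w\sigma\in L,\ \text{ and }\sigma\in f(y)\text{ for some }y\in AP(w),\tag{2}$$
$$w\sigma\in L^{\min}_{f,A}\iff w\in L^{\min}_{f,A},\ \ w\sigma\in L,\ \text{ and }\sigma\in f(y)\text{ for all }y\in AP(w).\tag{3}$$
A *solution* is a valid supervisor with $L^{\min}_{f,A}=L^{\max}_{f,A}=K$ for every $A\in\mathcal A$.

The *classical problem* is the case in which the only attack is $u\mapsto\{u\}$. Both recursions then define the usual closed-loop language.

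## 4 Existence of a supervisor

The language $K$ is *$P$-observable for $\mathcal A$* if there are no $w,\bar w\in K$, $\sigma\in\Sigma$, and $A,\bar A\in\mathcal A$ such that
$$AP(w)\cap\bar AP(\bar w)\neq\emptyset,\qquad w\sigma\in K,\qquad\bar w\sigma\in L\setminus K.\tag{4}$$
The definition in [1] also lists the case with $w$ and $\bar w$ exchanged, which (4) covers by symmetry. In the classical problem the first condition reads $P(w)=P(\bar w)$, and one says simply *$P$-observable*.

**Theorem 1** ([1, Theorem 1]). *Let $K\subset L$ be nonempty and prefix closed, and let $\mathcal A$ satisfy (1).*

1. *A solution exists if and only if $K$ is controllable and $P$-observable for $\mathcal A$.*
2. *In that case, one solution is*
$$f(y):=\Sigma_{uc}\cup\{\sigma\in\Sigma_c:\ y\in AP(w)\text{ and }w\sigma\in K\text{ for some }w\in K,\ A\in\mathcal A\}.\tag{5}$$

For $y\in Y$, let $K_y$ be the set of strings $w\in K$ such that $y\in AP(w)$ for some $A\in\mathcal A$, and define
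$$
\begin{aligned}
E(y)&:=\{\sigma\in\Sigma:\ w\sigma\in K\text{ for some }w\in K_y\},\\
D(y)&:=\{\sigma\in\Sigma:\ w\sigma\in L\setminus K\text{ for some }w\in K_y\}.
\end{aligned}
$$
The following description of all solutions assumes neither controllability nor observability.

**Proposition 1.** *Under the hypotheses of Theorem 1, a supervisor $f$ is a solution if and only if it is valid and*
$$\sigma\in f(y)\iff w\sigma\in K\qquad\text{whenever }w\in K_y\text{ and }w\sigma\in L.\tag{6}$$
*Equivalently, $f$ is a solution if and only if*
$$\Sigma_{uc}\cup E(y)\subset f(y)\subset\Sigma\setminus D(y)\qquad\text{for all }y\in Y.\tag{7}$$

*Proof of Proposition 1.* Each of the recursions (2) and (3) determines the strings of length $n+1$ from those of length $n$, so only one language containing $\epsilon$ satisfies it. Hence $L^{\max}_{f,A}=L^{\min}_{f,A}=K$ if and only if both recursions hold with $K$ substituted for the language being defined.

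After this substitution, both sides of each recursion are false when $w\notin K$ or $w\sigma\notin L$. What remains is that, for $w\in K$ and $w\sigma\in L$,
$$w\sigma\in K\iff\sigma\in f(y)\text{ for some }y\in AP(w)\iff\sigma\in f(y)\text{ for all }y\in AP(w).\tag{8}$$
Since $AP(w)\neq\emptyset$, this says that, for every $y\in AP(w)$, the statements $\sigma\in f(y)$ and $w\sigma\in K$ have the same truth value. Requiring this for every $A\in\mathcal A$ is (6).

The two implications in (6) are $E(y)\subset f(y)$ and $f(y)\cap D(y)=\emptyset$. Together with validity, they are (7). ∎

*Proof of Theorem 1.* By (7), a solution exists if and only if
$$\Sigma_{uc}\cap D(y)=\emptyset\quad\text{and}\quad E(y)\cap D(y)=\emptyset\qquad\text{for all }y\in Y,$$
and then the lower bound in (7), which is (5), is a solution. The first condition is controllability, because every $w\in K$ belongs to some $K_y$ by (1). The second fails exactly when some $K_y$ contains strings $w,\bar w$ with $w\sigma\in K$ and $\bar w\sigma\in L\setminus K$ for some $\sigma$. This is (4), so the second condition is $P$-observability for $\mathcal A$. ∎

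**Remark 1 (Extreme solutions).** When solutions exist, (5) is the pointwise smallest one and $y\mapsto\Sigma\setminus D(y)$ is the pointwise largest. The latter is the alternative supervisor stated without a written proof in [1, Remark 3].

**Remark 2 (Degenerate attack sets).** The conventions (1) are tacit in [1], and the theorem is false without them. If $\mathcal A=\emptyset$, the empty map is a solution for every $K$, controllable or not.

If $\mathcal A\neq\emptyset$, our proof uses $AP(w)\neq\emptyset$ only for those $w\in K$ that have an extension $w\sigma\in L$, so empty values elsewhere are harmless. If $AP(w)=\emptyset$ for such a $w$, then "for some" in (8) is false and "for all" is true. There is then no solution, even for $K=L$, which is always controllable and observable.

**Remark 3 (Other attack models).** The factorization $AP=A\circ P$ was never used. The proof therefore applies to any map assigning a nonempty set of observations to each string, including the transition-based maps of [6].

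In [6] the attacker may also switch each event of a set $\Sigma_c^a\subset\Sigma_c$ on or off. For such an event, "enabled in some case" is always true and "enabled in all cases" is always false. The analogue of (8) therefore adds the single requirement $K\Sigma_c^a\cap L=\emptyset$ and is unchanged for the other events. For prefix-closed $K\subset L$, this requirement is equivalent to the pair $K\Sigma_c^a\cap L\subset K$ and $K\subset(\Sigma\setminus\Sigma_c^a)^*$. Together with controllability, it is the CA-D-controllability of [6], and the absence of (4) is their CA-D-observability. This gives their existence theorem for deterministic supervisors.

## 5 Attacks on output symbols

For $\alpha\subset\Delta$, let $R_{\neg\alpha}$ erase the symbols of $\alpha$ from a string. The attack that inserts and deletes these symbols at will is
$$A_\alpha(u):=\{y\in\Delta^*:R_{\neg\alpha}(y)=R_{\neg\alpha}(u)\}.$$
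In this section $\mathcal A=\{A_{\alpha_1},\dots,A_{\alpha_M}\}$ with $M\ge1$. Since $u\in A_\alpha(u)$, the conventions (1) hold. We write $R_{ij}:=R_{\neg(\alpha_i\cup\alpha_j)}$ and $P_{ij}:=R_{ij}\circ P$.

### 5.1 Testing observability

**Theorem 2** ([1, Theorem 2]). *The language $K$ is $P$-observable for $\{A_{\alpha_1},\dots,A_{\alpha_M}\}$ if and only if it is $P_{ij}$-observable for all $i,j\in\{1,\dots,M\}$.*

As in [1], the proof rests on a standard fact about projections: two strings that agree on their shared alphabet can be merged. We write the merged string down directly.

*Proof of Theorem 2.* By (4), it suffices to show that, for $\alpha,\beta\subset\Delta$ and $u,v\in\Delta^*$,
$$A_\alpha(u)\cap A_\beta(v)\neq\emptyset\iff R_{\neg(\alpha\cup\beta)}(u)=R_{\neg(\alpha\cup\beta)}(v).$$
If $y$ is in the intersection, both strings on the right equal $R_{\neg(\alpha\cup\beta)}(y)$.

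Conversely, if both equal $c_1\cdots c_n$, write $u=u_0c_1u_1\cdots c_nu_n$ and $v=v_0c_1v_1\cdots c_nv_n$ with $u_k,v_k\in(\alpha\cup\beta)^*$. Set
$$y:=y_0c_1y_1\cdots c_ny_n,\qquad y_k:=R_{\neg\alpha}(u_k)\,R_{\neg\beta}(v_k).$$
The first factor of $y_k$ lies in $\beta^*$ and the second in $\alpha^*$. Hence $R_{\neg\alpha}(y_k)=R_{\neg\alpha}(u_k)$ and $R_{\neg\beta}(y_k)=R_{\neg\beta}(v_k)$, so $y\in A_\alpha(u)\cap A_\beta(v)$. ∎

### 5.2 Designing the supervisor

If $K$ is controllable and $P$-observable for $\mathcal A$, Theorems 1 and 2 show that the classical problem with observation map $P_{ij}$ has a solution for every pair $i,j$. Any choice of these solutions can be combined.

**Theorem 3** ([1, Theorem 3]). *For all $i,j\in\{1,\dots,M\}$, let $f_{ij}$ be a solution to the classical problem for $K$ with observation map $P_{ij}$. For $y\in Y$, put*
$$\tilde f_{ij}(y):=\begin{cases}f_{ij}(R_{ij}(y))&\text{if }y\in A_{\alpha_i}P(L)\cup A_{\alpha_j}P(L),\\ \Sigma_{uc}&\text{otherwise.}\end{cases}$$
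*Then $f(y):=\bigcup_{i=1}^M\bigcap_{j=1}^M\tilde f_{ij}(y)$ is a solution under $\{A_{\alpha_1},\dots,A_{\alpha_M}\}$.*

The proof is the usual saddle-point argument. Under the $k$th attack, every supervisor in row $k$ or column $k$ of the array $(\tilde f_{ij})$ decides correctly, and that row and column determine the max–min.

*Proof of Theorem 3.* Every $\tilde f_{ij}(y)$ contains $\Sigma_{uc}$, so $f$ is valid. Let $w\in K$, $w\sigma\in L$, and $y\in A_{\alpha_k}P(w)$. If $i=k$ or $j=k$, then $\tilde f_{ij}(y)=f_{ij}(P_{ij}(w))$. By (6) for the classical problem, this set contains $\sigma$ if and only if $w\sigma\in K$. The same therefore holds for both outer sets in
$$\bigcap_{j}\tilde f_{kj}(y)\ \subset\ f(y)\ \subset\ \bigcup_{i}\tilde f_{ik}(y),$$
and hence for $f(y)$. Thus $f$ satisfies (6) and is a solution. ∎

## 6 Conclusion

Requiring the maximal and minimal languages to equal $K$ constrains each value $f(y)$ separately, to the interval (7). The existence theorem of [1] states when all of these intervals are nonempty, and the two general supervisors proposed there are their endpoints.

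The argument relies on having both equalities. If only the maximal language is prescribed, as in [11], a desired event need only be enabled for some of the possible observations. The constraints on different values of $f$ can then be coupled, and the solutions need not form an interval.
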